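\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Xeq}{\mathcal{X}_{\mathrm{eq}}}
\newcommand{\Xtr}{\mathcal{X}_{\mathrm{tr}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of a Corrected Tracking Bound for\\
Perception-Based Sampled-Data Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by autonomous systems that observe their state through learned
perception maps, this paper revisits the tracking bound of Cothren, Bianchin,
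Dean, and Dall'Anese. The bound concerns an exponentially stable plant driven by
a sampled projected-gradient controller with a smooth, strongly convex,
time-varying cost. It is false as published: a planar linear system meets all of
its hypotheses and oscillates forever. We prove a corrected bound, under an
explicit limit on the step size, for solutions that remain where the stability
and perception assumptions apply. The proof adds two scalar inequalities, and
needs neither a comparison matrix nor a small-gain theorem. Within the parameter
range on which the published bound is defined, our step-size limit excludes
exactly those parameter values that admit a counterexample.
\end{abstract}

\section{Introduction}

An autonomous system often has to act on a state estimate that is extracted from
images, arrives at a fixed rate, and carries the error of a learned map; see,
e.g., \citet{dean}. If the controller is an optimization algorithm, each of its
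steps also excites a transient in the plant, and this transient corrupts the next
gradient. This paper asks when such a loop tracks a moving optimizer, and how
briefly this can be proved.

The use of optimization algorithms as feedback controllers is studied in, among
others, \citet{jokic}, \citet{colombino}, and \citet{hauswirth}. A sampled-data
analysis was given by \citet{belg21}, and \citet{cothren} adapted it to
time-varying costs and learned perception. Theorem~1 of the latter paper, which we
call the \emph{original theorem}, asserts exponential input-to-state stability
(ISS) of the tracking error. It imposes one condition on the sampling period and
a separate one on the step size.

The original theorem cannot be proved as stated, because it is false. We prove a
corrected version, which differs from it in three ways. The limit on the step size
depends on the sampling period. The coefficients are different, and the
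disturbance gain carries a square root. Finally, the requirement that the state
remain where the assumptions apply, which the original proof uses tacitly, is made
explicit. Examples show that the step-size restriction, the square root, and the
last requirement cannot be dropped. The correction gives up no parameter value at
which the original theorem could hold (Proposition~\ref{prop:exact}).

The closest proofs are those of \citet{belg21} and \citet{cothren}, whose error
coordinates and estimate for the plant under a constant input we retain. They bound
the input increment $\|u_{k+1}-u_k\|$, substitute the result into a $2\times2$
comparison system, and study its spectrum. Gain matrices also underlie the
analysis of contracting plants in \citet{chen}, while \citet{belg22} use a
small-gain argument. For iterations slowed by a relaxation parameter,
\citet{simpson} constructs a composite Lyapunov function and \citet{carnevale} give
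explicit operator-theoretic conditions. Our proof never bounds the increment. Its
square appears with opposite signs in an inequality for the plant and one for the
controller, and cancels in their sum. This device is familiar from inertial and
delayed gradient methods \citep{ochs,aytekin}; here, the plant transient plays the
role of the delay.

We test the result on a damped planar rotation, which refutes the original theorem
and provides the matching limit on the step size.

\section{Problem Formulation}

We work in the setting of \citet{cothren}.\footnote{\emph{Notation.} Norms and
inner products are Euclidean, and matrix norms are the induced ones. The
concatenation of $x$ and $u$ is $(x,u)$, and $\Pi_{\U_c}$ is the projection onto
$\U_c$. A matrix is Schur if its eigenvalues lie in the open unit disc. The classes
$\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual ones. Our $L$ and
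$c$ are the constants $\ell_{h_u}$ and $c_w$ of \citet{cothren}.}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u,w),
\end{equation}
where $f$ is continuously differentiable on an open set $\X\times\U\times\W$. The
input $u$ is restricted to a compact convex set $\U_c\subset\U$, and $w$ is an
unmeasured disturbance.

\begin{assumption}\label{as:h}
There is a continuously differentiable map $h(u,w)=h_u(u)+h_w(w)$ such that
$f(h(u,w),u,w)=0$ on $\U\times\W$. The maps $h_u$ and $h_w$ have Lipschitz
constants $L>0$ and $\ell_{h_w}$.
\end{assumption}

\begin{assumption}\label{as:w}
The signal $w$ takes values in a compact set $\W_c\subset\W$. It is locally
Lipschitz, so that
$\bar w(t):=\operatorname{ess\,sup}_{[0,t]}\|\dot w\|$ is defined, with
$\bar w(0):=0$.
\end{assumption}

Let $\Xeq:=h(\U_c\times\W_c)$, and let $r>0$ be such that
$\X_r:=\{x:\dist(x,\Xeq)<r\}\subseteq\X$.

\begin{assumption}\label{as:V}
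There are a continuously differentiable function $V$ on $\X_r\times\U\times\W$,
constants $d_1,d_2,d_3>0$, and $\sigma_w\in\mathcal K$ such that
\[
d_1\|x-h(u,w)\|^2\le V(x,u,w)\le d_2\|x-h(u,w)\|^2,
\]
and $\dot V\le-d_3V+\sigma_w(\|\dot w\|)$ almost everywhere along solutions
of~\eqref{eq:plant} in $\X_r$ with constant $u$.
\end{assumption}

\subsection{Generative and Perception Maps}

The controller sees only an observation $q(x)$. It recovers the state with a
learned approximation $\hat p$ of a perception map $p$, trained on
$\Xtr:=\{x:\dist(x,\Xeq)\le r_{\mathrm{tr}}\}\subseteq\X$.

\begin{assumption}\label{as:p}
For some $\bar\varepsilon\ge0$ we have $\|p(q(x))-x\|\le\bar\varepsilon$ on $\X$,
and
\[
\epsilon:=\sup_{\zeta\in q(\Xtr)}\|\hat p(\zeta)-p(\zeta)\|+\bar\varepsilon<\infty .
\]
\end{assumption}

By the triangle inequality, $\|\hat p(q(x))-x\|\le\epsilon$ for all $x\in\Xtr$.

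\subsection{The Optimization Problem}

Given an input cost $\phi$ and a state cost $\psi$, the target at time $t$ is
\[
u^*(t):=\arg\min_{u\in\U_c}J(u,t),\qquad x^*(t):=h(u^*(t),w(t)),
\]
where $J(u,t):=\phi(u,t)+\psi(h(u,w(t)),t)$.

\begin{assumption}\label{as:cost}
For every $t$, the gradients $\nabla\phi(\cdot,t)$ and $\nabla\psi(\cdot,t)$ have
Lipschitz constants $\ell_u$ on $\U$ and $\ell_x$ on $\X$. On a convex open
neighborhood of $\U_c$, the function $J(\cdot,t)$ is $\mu$-strongly convex,
$\mu>0$, and its gradient has Lipschitz constant $\ell:=\ell_u+L^2\ell_x$.
\end{assumption}

\citet{cothren} state the last property as a consequence of the others. It is one
when $h_u$ is affine. In general it has to be assumed, and $\ell_u$ may be enlarged
for this purpose. Note that $\mu\le\ell$.

\begin{problem}[Tracking with state perception]
For the controller below, bound the distance to the target in terms of the initial
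error, the variation of $w$ and $u^*$, and the perception error $\epsilon$.
\end{problem}

\section{Perception-Based Regulation}

Let $\tau>0$ be the sampling period and $\eta>0$ the step size. A subscript $k$
denotes evaluation at time $k\tau$, and $H$ is the Jacobian of $h_u$. Starting from
$u_0\in\U_c$, the controller of \citet{cothren} applies $u(t)=u_k$ on
$[k\tau,(k+1)\tau)$, where for $k\ge1$
\begin{equation}\label{eq:ctrl}
\hat x_k=\hat p(q(x_k)),\qquad
u_k=\Pi_{\U_c}\Big\{u_{k-1}-\eta\big(\nabla\phi_k(u_{k-1})
+H(u_{k-1})^\top\nabla\psi_k(\hat x_k)\big)\Big\}.
\end{equation}

We call a solution of \eqref{eq:plant}--\eqref{eq:ctrl} \emph{admissible} if
$x(t)\in\X_r$ for all $t\ge0$, and $x_k\in\Xtr$ and $\hat x_k\in\X$ for all
$k\ge1$. These are the sets on which Assumptions~\ref{as:V}--\ref{as:cost} provide
information. The original proof uses the same inclusions without verifying them.
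Lemma~\ref{lem:adm} below gives conditions that guarantee them.

\section{Stability and Tracking Analysis}

The tracking error is $z_k:=(x_k-x_k^*,u_k-u_k^*)$. We measure the variation of the
optimizer and of the disturbance by
\[
\Delta_k:=\max_{1\le j\le k}\|u_j^*-u_{j-1}^*\|\quad(\Delta_0:=0),\qquad
\delta(t):=\sqrt{\frac{\sigma_w(\bar w(t))}{d_1d_3}} .
\]
Let $K:=\sqrt{d_2/d_1}$ and $c:=Ke^{-d_3\tau/2}$. When $c<1$, define
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\ell_xL^2c}{1-c},\qquad
\bar\eta:=\sup_{0<\nu\le\mu}\frac{2}{\ell+\nu+\kappa^2/\nu}=
\begin{cases}
2/(\ell+2\kappa), & \kappa\le\mu,\\[2pt]
2/(\ell+\mu+\kappa^2/\mu), & \kappa>\mu .
\end{cases}
\end{equation}

\begin{theorem}[Transient bound at the sampling instants]\label{thm:main}
Let Assumptions~\ref{as:h}--\ref{as:cost} hold, and suppose that
\begin{equation}\label{eq:cond}
\tau>\frac1{d_3}\log\frac{d_2}{d_1}\quad(\text{that is, }c<1),\qquad
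0<\eta<\bar\eta .
\end{equation}
Then every admissible solution satisfies, for all $k\ge0$,
\begin{equation}\label{eq:bound}
\|z_k\|\le C\rho^k\|z_0\|
+\frac{C}{1-\rho}\Big(\Delta_k+\frac{\delta(k\tau)+\epsilon}{c}\Big).
\end{equation}
The constants $\rho\in(0,1)$ and $C\ge1$ are given in \eqref{eq:rho} and
\eqref{eq:C}, and depend only on $(c,\eta,\mu,\ell_u,\ell_x,L)$.
\end{theorem}

The proofs for this section are in the Appendix. Since $\bar\eta>0$, every sampling
period with $c<1$ is covered when the step size is small. Since
$\bar\eta\to2/\ell$ as $\tau\to\infty$, every step size below $2/\ell$ is covered
when the period is long. The next lemma turns admissibility into a condition on the
initial state.

\begin{lemma}[Initial conditions]\label{lem:adm}
Let Assumptions~\ref{as:h}--\ref{as:cost} hold, and put
$D:=\operatorname{diam}\Xeq$ and $\delta_\infty:=\sup_t\delta(t)$. Suppose that
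$R\in(0,r_{\mathrm{tr}}]$ satisfies
\[
c(R+D)+\delta_\infty\le R,\qquad K(R+D)+\delta_\infty<r,\qquad R+\epsilon<r .
\]
Then every solution with $u_0\in\U_c$ and $\dist(x_0,\Xeq)\le R$ is admissible.
\end{lemma}

The bound extends between samples, which gives the corrected form of Theorem~2 of
\citet{cothren}. For $t\in[k\tau,(k+1)\tau)$, let
$z(t):=(x(t)-x_k^*,u_k-u_k^*)$.

\begin{theorem}[Transient bound in continuous time]\label{thm:ct}
Under the hypotheses of Theorem~\ref{thm:main}, there are $\beta\in\mathcal{KL}$
and $\gamma_w,\gamma_u,\gamma_p\in\mathcal K_\infty$ such that every admissible
solution satisfies, for all $t\ge0$,
\[
\|z(t)\|\le\beta(\|z_0\|,t)+\gamma_w(\bar w(t))
+\gamma_u(\Delta_{\lfloor t/\tau\rfloor})+\gamma_p(\epsilon).
\]
\end{theorem}

We now compare Theorem~\ref{thm:main} with the original theorem. The latter assumes
$c<1$ and $0<\eta<2\mu/\ell^2$. It asserts, for $u_0\in\U_c$ and $x_0$ close to
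$\Xeq$, that
\begin{equation}\label{eq:orig}
\|z_k\|\le B_0\,c_M^{k+1}\|z_0\|+B_1\,\sigma_w(\bar w(k\tau))
+B_2\,\|(\Delta_k,\epsilon)\| .
\end{equation}
The coefficients $B_i$ are expressed through constants $r_M>0$ and $c_M\in[0,1)$
such that $\|M_1^k\|\le r_Mc_M^k$ for all $k\ge1$, where\footnote{The printed
matrix contains an undefined symbol $\ell_{h_x}$. The accompanying proof shows that
it stands for $L$.}
\[
M_1:=\begin{bmatrix}
c_P & \eta\ell_xLc/\sqrt{d_1}\\
cL\sqrt{d_1}\,(1+c_P) & c\,(1+c\eta\ell_xL^2)
\end{bmatrix},\qquad
c_P:=\sqrt{1-2\eta\mu+\eta^2\ell^2}.
\]
Thus \eqref{eq:orig} is defined only when $M_1$ is Schur, a property that does not
depend on $d_1$. The following result settles all of these cases. It is not used in
the proofs of the two theorems.

\begin{proposition}[Exactness of the step-size limit]\label{prop:exact}
Fix $c\in(0,1)$, $L>0$, $\ell_u,\ell_x\ge0$, $0<\mu\le\ell$, and
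$0<\eta<2\mu/\ell^2$.
\begin{enumerate}
\item[(i)] If $\eta(\ell+2\kappa)<2$ and $M_1$ is Schur, then $\eta<\bar\eta$, so
Theorem~\ref{thm:main} applies.
\item[(ii)] If $\eta(\ell+2\kappa)\ge2$, then some system with these constants
satisfies Assumptions~\ref{as:h}--\ref{as:cost} with $\bar w\equiv0$,
$\Delta_k\equiv0$, and $\epsilon=0$, and has admissible solutions with
$x_0\in\Xeq$ along which $\|z_k\|$ is constant, positive, and arbitrarily small. No
bound of the form \eqref{eq:bound} or \eqref{eq:orig} holds for this system.
\end{enumerate}
\end{proposition}

\begin{remark}
Theorem~\ref{thm:main} does not require $M_1$ to be Schur. We make no claim for
$\bar\eta\le\eta<2/(\ell+2\kappa)$, an interval that is nonempty only when
$\kappa>\mu$. By part~(i), the original theorem provides no bound there either.
\end{remark}

\section{Application to a Damped Rotation}\label{sec:ex}

This section proves Proposition~\ref{prop:exact}(ii). We have
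$\eta\ell<2\le\eta(\ell+2\kappa)$ and
$\ell+2\kappa=\ell_u+\ell_xL^2(1+c)/(1-c)$. Hence there is $c'\in(0,c]$ such that
\[
\eta(\ell_u+\ell_xL^2g)=2,\qquad g:=\frac{1+c'}{1-c'} .
\]
Identify the plane with $\mathbb C$. Let $\X=\U=\mathbb C$, let $\U_c$ be the
closed unit disc, let $q,p,\hat p$ be the identity, and take $w\equiv0$. For any
$\tau>0$, consider
\[
\dot x=\frac{\log c'+i\pi}{\tau}\,(x-Lu),\qquad
\phi(u)=\frac{\ell_u}2|u|^2,\qquad\psi(x)=\frac{\ell_x}2|x|^2 .
\]
The assumptions hold with $h=Lu$, $V=|x-Lu|^2$, $d_1=d_2=1$, and
$d_3=-(2/\tau)\log c$. The optimizer is $(x^*,u^*)=(0,0)$. The plant makes half a
turn in each period, so
\[
x_{k+1}=Lu_k-c'(x_k-Lu_k),\qquad
u_{k+1}=\Pi_{\U_c}\{u_k-\eta(\ell_uu_k+L\ell_xx_{k+1})\}.
\]
If $x_k=-gLu_k$, then $x_{k+1}=gLu_k$ and $u_{k+1}=-u_k$. Therefore
\[
(x_k,u_k)=(-1)^k(-gLu_0,\,u_0)
\]
is a solution for every $u_0\in\U_c$. The continuous trajectory is periodic and
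proportional to $u_0$. For small $u_0\neq0$ it lies in
$\Xeq=\{x:|x|\le L\}$, and so it is admissible. This proves the claim.

For instance, take $\ell_u=0$, $\ell_x=L=\mu=\eta=1$, and $c=c'=1/3$. The original
hypotheses hold, and
\[
M_1=\begin{bmatrix}0&1/3\\1/3&4/9\end{bmatrix},\qquad\|M_1\|\le\frac79,
\qquad\text{yet}\qquad\|z_k\|=\sqrt5\,|u_0|\ \text{ for all }k .
\]
Adding the hypothesis that $M_1$ is Schur therefore does not rescue the original
theorem. The example also locates the error. With $W_k:=\sqrt{V(x_k,u_k,w_k)}$ and
constant $w$, the original proof takes from \citet[Lemma~1]{belg21} the estimate
$W_{k+1}\le cW_k+cL\sqrt{d_1}\|u_{k+1}-u_k\|$. Here it reads
$3|u_0|\le\frac53|u_0|$. The input jumps at the end of the period, so the jump
cannot be discounted by the factor $c$.

\begin{remark}[The square root is needed]
Take the scalar plant $\dot x=-(x-u-w)$ with $\U_c=[-1,1]$, $\phi=u^2/2$, $\psi=0$,
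$\tau=2\pi$, and exact perception. Assumption~\ref{as:V} holds with
$V=(x-u-w)^2$, $d_1=d_2=d_3=1$, and $\sigma_w(s)=s^2$. For $w=a\sin t$ with $a>0$,
one solution is $u\equiv0$, $x=w-\frac a2(\cos t+\sin t)$. Then $\|z_k\|=a/2$ for
all $k$, while $\sigma_w(\bar w)\le a^2$. A bound that is linear in $\sigma_w$, such
as \eqref{eq:orig}, fails for small $a$.
\end{remark}

\begin{remark}[Admissibility is needed]
In the rotation, take $\ell_u=0$, $\ell_x=L=1$, $c'=c$, $r_{\mathrm{tr}}<2c$, and any
$\eta>0$. Let $\hat p(x)=x$ on $\Xtr$ and $\hat p(x)=2x/\eta$ elsewhere, so that
$\epsilon=0$. Start from $|u_0|=1$ and $x_0=-u_0\in\Xeq$. By induction,
$u_k=(-1)^ku_0$ and $x_k=-g_ku_k$, where $g_0=1$ and
$g_{k+1}=1+c+cg_k\ge1+2c$. All samples after the initial one lie outside $\Xtr$, and
the error does not decay.
\end{remark}

\section{Conclusion}

A weighted sum of two scalar inequalities gives an exponential tracking bound for
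admissible solutions of the perception-based loop under condition~\eqref{eq:cond}.
The published conditions are not sufficient for such a bound. Within the parameter
range on which the published bound is defined, the missing step-size condition is
exactly $\eta(\ell+2\kappa)<2$.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\nu\in(0,\mu]$ with $\eta(\ell+\nu+\kappa^2/\nu)<2$. This inequality says
that
\[
b:=1-\frac{\eta(\ell+\nu)}2>0\qquad\text{and}\qquad
\theta:=\kappa\sqrt{\frac{\eta}{2\nu b}}<1 .
\]
Also $1-\eta\nu\ge b>0$, since $\nu\le\ell$. With $\lambda:=(1-c)/L$ and
$\tilde x_k:=x_k-h(u_k,w_k)$, we follow the two errors
\[
a_k:=\|u_k-u_k^*\|,\qquad y_k:=\lambda\|\tilde x_k\| .
\]
Fix a horizon $n$ and put $e:=(\delta(n\tau)+\epsilon)/c$. For $0\le k<n$, write
\[
s:=\|u_{k+1}-u_k\|,\qquad\bar a:=a_k+\Delta_n,\qquad\bar y:=y_k+\lambda e .
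\]

(\emph{Part 1: The plant.}) The input is constant during one period, and
integrating Assumption~\ref{as:V} gives
$V(x(t),u_k,w(t))\le e^{-d_3(t-k\tau)}V(x_k,u_k,w_k)+\sigma_w(\bar w(t))/d_3$.
Using the quadratic bounds on $V$ and taking square roots,
\begin{equation}\label{eq:flow}
\|x(t)-h(u_k,w(t))\|\le K\exp\!\big(-d_3(t-k\tau)/2\big)\|\tilde x_k\|+\delta(t),
\qquad k\tau\le t\le(k+1)\tau .
\end{equation}
Take $t=(k+1)\tau$ and recall that $\|\hat x_{k+1}-x_{k+1}\|\le\epsilon$. It
follows that both $x_{k+1}$ and $\hat x_{k+1}$ are within $c\bar y/\lambda$ of
$h(u_k,w_{k+1})$. The input update moves this equilibrium by at most $Ls$, so
$y_{k+1}\le c\bar y+(1-c)s$. By convexity of the square,
\begin{equation}\label{eq:P}
y_{k+1}^2\le c\,\bar y^2+(1-c)s^2 .
\end{equation}

(\emph{Part 2: The controller.}) The update \eqref{eq:ctrl} is
$u_{k+1}=\Pi_{\U_c}\{u_k-\eta(\nabla J_{k+1}(u_k)+\xi)\}$, where, by Part~1,
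\[
\xi:=H(u_k)^\top\big[\nabla\psi_{k+1}(\hat x_{k+1})
-\nabla\psi_{k+1}(h(u_k,w_{k+1}))\big],\qquad
\|\xi\|\le L\ell_x\frac{c\bar y}{\lambda}=\kappa\bar y .
\]
Let $v:=u_k-u_{k+1}^*$ and $v_+:=u_{k+1}-u_{k+1}^*$, so that $\|v\|\le\bar a$,
$\|v_+\|=a_{k+1}$, and $\|v_+-v\|=s$. We can write
$\nabla J_{k+1}(u_k)-\nabla J_{k+1}(u_{k+1}^*)=Sv$ with $S$ symmetric and
$\nu I\preceq S\preceq\ell I$. (For a smooth cost, $S$ is the mean of the Hessian
over the segment. In general, mollify the cost, which preserves $\mu$ and $\ell$,
and take a limit point of the resulting matrices.)

The first-order conditions for the projection and for the minimizer give
\[
\ip{v_+-v+\eta\nabla J_{k+1}(u_k)+\eta\xi}{v_+}\le0
\le\eta\ip{\nabla J_{k+1}(u_{k+1}^*)}{v_+}.
\]
Hence
$2\ip{v_+-v}{v_+}+2\eta\ip{Sv}{v_+}\le2\eta\kappa\,\bar y\,a_{k+1}$. The three
terms satisfy
\begin{align*}
2\ip{v_+-v}{v_+}&=a_{k+1}^2-\|v\|^2+s^2,\\
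2\ip{Sv}{v_+}&\ge\tfrac\nu2\|v_++v\|^2-\tfrac\ell2\|v_+-v\|^2
=\nu\big(a_{k+1}^2+\|v\|^2\big)-\tfrac{\ell+\nu}2s^2,\\
2\eta\kappa\,\bar y\,a_{k+1}&=2\theta\sqrt{2\eta\nu b}\;\bar y\,a_{k+1}
\le\theta\big(2\eta\nu\,a_{k+1}^2+b\,\bar y^2\big),
\end{align*}
where the second line uses polarization. With
$\alpha_1:=1+\eta\nu-2\theta\eta\nu>1-\eta\nu$, we obtain
\begin{equation}\label{eq:Ctl}
\alpha_1a_{k+1}^2\le(1-\eta\nu)\,\bar a^2+\theta b\,\bar y^2-b\,s^2 .
\end{equation}

(\emph{Part 3: The sum.}) Multiply \eqref{eq:P} by $\alpha_2:=b/(1-c)$ and add
\eqref{eq:Ctl}. The terms in $s^2$ cancel, leaving
\begin{equation}\label{eq:rho}
\alpha_1a_{k+1}^2+\alpha_2y_{k+1}^2\le\rho^2\big(\alpha_1\bar a^2+\alpha_2\bar y^2\big),
\qquad
\rho^2:=\max\Big\{\frac{1-\eta\nu}{\alpha_1},\ c+\theta(1-c)\Big\}<1 .
\end{equation}
Let $E_k:=(\alpha_1a_k^2+\alpha_2y_k^2)^{1/2}$, and let $m_1$ and $m_2$ be the
smaller and the larger of $\sqrt{\alpha_1}$ and $\lambda\sqrt{\alpha_2}$. By the
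triangle inequality, $E_{k+1}\le\rho E_k+m_2(\Delta_n+e)$, and therefore
\[
E_n\le\rho^nE_0+\frac{m_2}{1-\rho}(\Delta_n+e).
\]
Finally, $\tilde x_k$ and $x_k-x_k^*$ differ by at most $La_k$, so
$m_1\|z_k\|/(1+L)\le E_k\le(1+L)m_2\|z_k\|$. This proves \eqref{eq:bound} at time
$n$ with
\begin{equation}\label{eq:C}
C:=(1+L)^2\,m_2/m_1 . \qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Suppose that $\dist(x_k,\Xeq)\le R$ and $u_k\in\U_c$. Then
$\|\tilde x_k\|\le R+D$. Estimate~\eqref{eq:flow} holds as long as the solution is
in $\X_r$, and it gives $\dist(x(t),\Xeq)\le K(R+D)+\delta_\infty<r$. The solution
thus stays in a compact subset of $\X_r$ and extends to time $(k+1)\tau$. At that
time, \eqref{eq:flow} gives $\dist(x_{k+1},\Xeq)\le c(R+D)+\delta_\infty\le R$.
Hence $x_{k+1}\in\Xtr$ and $\dist(\hat x_{k+1},\Xeq)\le R+\epsilon<r$. So
$\hat x_{k+1}\in\X$, the input $u_{k+1}\in\U_c$ is defined, and the claim follows by
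induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ct}]
Let $k=\lfloor t/\tau\rfloor$. Passing through $h(u_k,w(t))$ and $h(u_k,w_k)$, and
using \eqref{eq:flow},
\[
\|z(t)-z_k\|=\|x(t)-x_k\|\le(1+K)\|\tilde x_k\|+\delta(t)+\ell_{h_w}\tau\,\bar w(t).
\]
Since $\|\tilde x_k\|\le(1+L)\|z_k\|$, we get
$\|z(t)\|\le C'\|z_k\|+\delta(t)+\ell_{h_w}\tau\,\bar w(t)$ with
$C':=1+(1+K)(1+L)$. Insert \eqref{eq:bound} and put $G:=CC'/(1-\rho)$. The claim
holds with $\beta(s,t)=CC'\rho^{t/\tau-1}s$, $\gamma_u(s)=Gs$, $\gamma_p(s)=Gs/c$,
and
\[
\gamma_w(s)=(1+G/c)\sqrt{\sigma_w(s)/(d_1d_3)}+(1+\ell_{h_w}\tau)s . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Part (ii) was proved in Section~\ref{sec:ex}. If $\kappa\le\mu$, part (i) is
immediate from \eqref{eq:kappa}. Suppose then that $\kappa>\mu$, and put
$\chi:=2c\kappa$. Since $M_1$ is Schur,
\[
0<\det(I-M_1)=(1-c)(1-c_P-\eta\chi).
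\]
Thus $|1-\eta\mu|\le c_P<1-\eta\chi$. This gives $\chi<\mu<\kappa$, and hence
$c<1/2$. Squaring $c_P<1-\eta\chi$ gives
\begin{equation}\label{eq:schur}
\eta(\ell^2-\chi^2)<2(\mu-\chi).
\end{equation}
From $\ell\ge\ell_xL^2=\kappa(1-c)/c$ we get $\ell-\kappa\ge2\kappa(1-2c)>0$.
Therefore
\begin{align*}
(\mu-\chi)\Big(\ell+\mu+\frac{\kappa^2}{\mu}\Big)
&=\Big(1-\frac\chi\mu\Big)(\mu\ell+\mu^2+\kappa^2)
\le(1-2c)\,\kappa\,(\ell+2\kappa)\\
&\le\tfrac12(\ell-\kappa)(\ell+2\kappa)\le\ell^2-\kappa^2\le\ell^2-\chi^2 .
\end{align*}
Together with \eqref{eq:schur}, this yields $\eta(\ell+\mu+\kappa^2/\mu)<2$, that
is, $\eta<\bar\eta$.
\end{proof}

\end{document}
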